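# The complexity of stability verification for multicriteria minimin problems on balanced families of trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract:** Combinatorial problems with minimin criteria are considered, the number of criteria being part of the input. A family of trajectories is balanced if its members have equal weight for some positive integer weights of the elements, for example equal cardinality. We prove that every sufficiently large balanced family approximately simulates a cardinality constraint. Assuming that satisfiability requires circuits of size $2^{x^{\Omega(1)}}$ for all large input lengths $x$, this gives a dichotomy for all classes of balanced families with quasi-polynomial weights. Two stability types of the Pareto set can be verified, and an efficient trajectory can be found, by circuits of quasi-polynomial size if and only if the number of trajectories is quasi-polynomial. For the other two nontrivial types this bound is necessary but not sufficient. We also show that one type is $\Pi_2^p$-complete on classical families, and that three lexicographic types can be verified in polynomial time on matroids.

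**Keywords:** minimin criteria, Pareto set, lexicographic set, stability types, complexity dichotomy, matroids.

## 1. Introduction

The data of an applied optimization problem are seldom exact, so one needs to know whether small errors can change the set of optimal solutions. A stability criterion is useful for this purpose only if it can be checked. For scalar linear 0–1 problems, the cost of analysing the stability of a solution is closely tied to the cost of optimization (Chakravarti and Wagelmans, 1998; van Hoesel and Wagelmans, 1999).

For multicriteria minimin problems, a criterion for one stability type was found by Emelichev and Kuzmin (2008). Emelichev, Karelkina and Kuzmin (2012) characterized five types, $S_1$–$S_5$, under the Pareto and lexicographic principles. Their conditions quantify over trajectories, of which there may be exponentially many. They noted that checking the conditions may be as difficult as solving the problem, and proposed looking for special classes in which more can be done.

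Earlier hardness results follow two directions. The first treats particular feasible families. Finding an efficient solution under minimin criteria is NP-hard for subsets of a given size (Aziz et al., 2018) and for matchings (Boehmer and Dierking, 2026). Such results leave open whether further structure or side constraints could make the problem easy.

The second direction treats arbitrary large families by extracting a shattered set with the Sauer–Shelah lemma (Papadimitriou et al., 2008; Daniely et al., 2018). Shattering is not enough for minimin criteria. They never penalize an additional element, so a trajectory containing the whole shattered set meets every requirement placed on that set.

In this work we settle, up to quasi-polynomial factors and under a circuit lower bound for satisfiability, which classes of *balanced* families allow efficient verification of $S_3$- and $S_5$-stability of the Pareto set. They are exactly the classes with quasi-polynomially many trajectories (Theorem 3). On every other balanced class all four nontrivial types are hard to verify, and even one efficient trajectory is hard to find. As in the dichotomy of Grohe (2007) for constraint satisfaction, no closure property of the class is required. Tours, assignments, spanning trees and paths in acyclic networks are covered, together with all their subfamilies. The number of criteria is unrestricted, and our reduction uses quasi-polynomially many.

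The main step is an unconditional theorem on set families (Theorem 1), which is false without balance (Example 2). We also show that, under complexity assumptions, verification can be strictly harder than finding an optimal trajectory (Theorem 4) and strictly easier (Theorem 5 and Corollary 3).

## 2. Basic definitions and notations

Let $N_m=\{1,\dots,m\}$, and let $T$, $|T|\ge2$, be a family of nonempty subsets of $N_m$, called trajectories. For $A=[a_{ij}]\in\mathbf R^{n\times m}$ put
$$f_i(t,A)=\min_{j\in t}a_{ij},\qquad N_i(t,A)=\{j\in t:\ a_{ij}=f_i(t,A)\},$$
and $f=(f_1,\dots,f_n)$. A trajectory $t'$ dominates $t$ if $f(t',A)\le f(t,A)$ and the two vectors differ. The undominated (efficient) trajectories form the Pareto set $P^n(A)$.

Let $L^n_0(A)=T$, and let $L_i^n(A)$ be the set of minimizers of $f_i$ on $L^n_{i-1}(A)$. The lexicographic set is $L^n(A)=L_n^n(A)\subseteq P^n(A)$. The two problems are denoted by $Z_P^n(A)$ and $Z_L^n(A)$.

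Let $\Omega(\varepsilon)$ consist of the matrices whose entries have absolute value less than $\varepsilon$, and let $\mathrm{Opt}$ stand for $P^n$ or $L^n$. The problem is $S_k$-stable if, for some $\varepsilon>0$, the corresponding relation holds for all $A'\in\Omega(\varepsilon)$:

- $S_1$: $\mathrm{Opt}(A+A')\subseteq \mathrm{Opt}(A)$;
- $S_2$: $\mathrm{Opt}(A+A')\cap \mathrm{Opt}(A)\ne\emptyset$;
- $S_3$: $\mathrm{Opt}(A+A')\supseteq \mathrm{Opt}(A)$;
- $S_4$: $\mathrm{Opt}(A+A')=\mathrm{Opt}(A)$;
- $S_5$: $t^0\in \mathrm{Opt}(A+A')$, where $t^0$ does not depend on $A'$.

We use the following results of Emelichev, Karelkina and Kuzmin (2012, Theorems 2, 3, 5, 7 and 8).

**Property 1**

*(a) $Z_P^n(A)$ is always $S_2$-stable.*

*(b) $Z_P^n(A)$ is $S_3$-stable ($S_5$-stable) if and only if every (some) $t^0\in P^n(A)$ satisfies $N_i(t^0,A)\supseteq N_i(t,A)$ for all $i$ and all $t$ with $f(t,A)=f(t^0,A)$.*

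*(c) $Z_L^n(A)$ is $S_3$-stable ($S_5$-stable) if and only if every (some) $t^0\in L^n(A)$ satisfies $N_i(t^0,A)\supseteq N_i(t,A)$ for all $i$ and all $t\in L_i^n(A)$. For this problem $S_3$- and $S_4$-stability coincide.*

We call $T$ *balanced* if there are positive integers $w_1,\dots,w_m$ such that $w(t)=\sum_{j\in t}w_j$ is the same for all $t\in T$. We fix such weights and put
$$\lambda=\lceil\log_2 w(N_m)\rceil,\qquad \ell=\ln|T|.$$
Then $\ell\le m\ln 2$ and $m\le2^\lambda$. A balanced family is an antichain: none of its members contains another.

A quantity is *quasi-polynomial* in $x$ if it is at most $2^{c(\log_2x)^c}$ for a constant $c$. A *balanced class* is a class of balanced families on which $w(N_m)$ is quasi-polynomial in $m$. Unit weights serve for trajectories of equal cardinality. For the paths between two vertices of an acyclic digraph, weight each arc by the difference of the positions of its ends in a topological order.

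A task is *tractable* on a class if, for every $T$ in the class and every $n$, some Boolean circuit of size quasi-polynomial in $nm$ performs it for all $A\in\{0,\dots,m\}^{n\times m}$. This range of entries represents every ordering within a row. The circuit may depend on $T$ arbitrarily, so our lower bounds allow unlimited time for preprocessing $T$. The dichotomy uses the following assumption.

**Hypothesis 1** *There is $\varepsilon>0$ such that, for all sufficiently large $x$, every circuit deciding satisfiability of 3-CNF formulas of length $x$ has size at least $2^{x^\varepsilon}$.*

A *positive condition of width $q$* requires a set to meet each of some given nonempty subsets of $N_m$, called clauses, which have at most $q$ elements each. There are at most $m^q$ such clauses. The disjunction of two such conditions is a positive condition of width $2q$, whose clauses are the pairwise unions.

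For a list $\mathcal F$ of nonempty subsets of $N_m$, let $T(\mathcal F)$ be the set of trajectories meeting all of them. The matrix $A^0(\mathcal F)$ has one row for each pair $(F,j)\in\mathcal F\times N_m$. This row equals 0 on $F$, equals 1 at $j$ if $j\notin F$, and equals 2 elsewhere. Appending $m$ zero rows gives the matrix $A(\mathcal F)$.

**Property 2** *Let $T$ be an antichain and $A=A(\mathcal F)$.*

*(a) If $t\in T\setminus T(\mathcal F)$, then every other trajectory is better than $t$ by at least 1 in some row of $A^0(\mathcal F)$.*

*(b) If $T(\mathcal F)=\emptyset$, then $P^n(A+A')=T$ for all $A'\in\Omega(1/2)$.*

*(c) If $2\le|T(\mathcal F)|<|T|$, then $P^n(A)=T(\mathcal F)$, and $Z_P^n(A)$ has none of the types $S_1,S_3,S_4,S_5$.*

**Proof.** Let $t$ miss $F\in\mathcal F$, let $t'\ne t$, and take $j\in t'\setminus t$. In row $(F,j)$ the value of $t$ is 2 and that of $t'$ is at most 1. This proves (a), and (b) follows.

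The members of $T(\mathcal F)$ are exactly the trajectories with $f(t,A)=0$, so in case (c) they form $P^n(A)$. Slightly decrease entry $j$ of the $j$-th appended row, for all $j$. Since $T$ is an antichain, all trajectories become efficient. Thus $S_1$ and $S_4$ fail.

Given $t\in T(\mathcal F)$, take another $t'\in T(\mathcal F)$ and decrease only the entry belonging to one $j\in t'\setminus t$. Then $t'$ dominates $t$. Thus $S_5$ and $S_3$ fail. ∎

## 3. Large balanced families

**Theorem 1** *For any $0<\alpha<\beta<1$ there is a constant $c$ with the following property. Let $T$ be balanced and let $\nu$ be an integer with $c\le\nu\le\ell/\lambda^c$. Then there are an integer $\kappa\in N_m$ and a random system of positive conditions $\varphi_{v,l}$, $v\in N_\nu$, $l\in N_\kappa$, of width at most $\lambda^c$, such that:*

*(i) for each $V\subseteq N_\nu$ with $|V|\le\alpha\nu$, with probability at least $0.95$ some trajectory satisfies all $\varphi_{v,l}$ with $v\in V$, $l\in N_\kappa$;*

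*(ii) with probability at least $0.95$, every trajectory satisfies fewer than $\beta\nu\kappa$ of the conditions.*

Thus, whatever its structure, $T$ behaves like a budget that suffices for any prescribed fraction $\alpha$ of the items and never for a fraction $\beta$.

The conditions are built from random subsets of $N_m$, called blocks. Given a distribution $\mu$ of blocks and independent samples $X_1,\dots,X_M$, put
$$\omega_M=\max_{t\in T}|\{i:\ X_i\subseteq t\}|,\qquad g(M)=\mathbf E\,\omega_M .$$
The function $g$ is nondecreasing and $g(M)\le M$. Deleting one block decreases $\omega_M$ by at most 1, and this happens for at most $\omega_M$ of the blocks. The Efron–Stein inequality (Boucheron et al., 2013, Chapter 3) therefore gives
$$\operatorname{Var}\omega_M\le g(M).\tag{1}$$

We look for $\mu$ and $M$ such that $g(M)$ is not much smaller than $M$, while multiplying $M$ by a constant hardly changes $g$. The value $g(M)$ will be the budget.

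Since $T$ is balanced, $d(t,t')=w(t\setminus t')=w(t\triangle t')/2$ is a metric on $T$. The first lemma is a standard passage from global to local metric entropy (compare Yang and Barron, 1999).

**Lemma 1** *There are $\rho>0$ and $C\subseteq T$ such that $\ln|C|\ge\ell/\lambda$ and $\rho<d(t,t')\le4\rho$ for all distinct $t,t'\in C$.*

**Proof.** Let $\chi(x)$ be the largest size of a subfamily of diameter at most $x$. Then $\chi(1/2)=1$ and $\chi(2^{\lambda-1})=|T|$. Hence $\chi(2x)\ge|T|^{1/\lambda}\chi(x)$ for some $x>0$.

In a largest subfamily of diameter at most $2x$, choose a maximal set $C$ with pairwise distances greater than $\rho=x/2$. The balls of radius $\rho$ centred in $C$ cover this subfamily, and each has at most $\chi(x)$ members. Hence $|C|\ge|T|^{1/\lambda}$. ∎

The next proof uses the conditioning method of Montanari (2008) and Raghavendra and Tan (2012), and the coupling method of Marton (1986). Entropy $H$, mutual information $I$ and relative entropy $\mathrm{KL}$ are taken with natural logarithms. Total variation distance is denoted by $\mathrm{TV}$.

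**Lemma 2** *If $\lambda$ exceeds an absolute constant and $\ell\ge\lambda^7$, then there are a distribution $\mu$ and an integer $K$ with $\ell/\lambda^6\le K\le\ell$ such that*
$$\mu\{X:\ X\subseteq t\}\le m^{-2}\quad\text{for all }t\in T,\qquad g(K)\ge 4K/5.\tag{2}$$

**Proof.** Take $C$ and $\rho$ from Lemma 1 and put
$$\Lambda=\ln|C|,\qquad b=\ln(3m^2),\qquad p=2b/\rho,\qquad \pi_j=1-e^{-pw_j}.$$
For $t\in C$, let $\mu_t$ be the law of the subset of $t$ that retains each $j\in t$ independently with probability $\pi_j$. Any $t'\in T$ is within distance $\rho/2$ of at most one member of $C$. For every other $t\in C$,
$$\mu_t\{X:\ X\subseteq t'\}=e^{-p\,d(t,t')}\le e^{-b}.\tag{3}$$
Let $\tau$ be uniform on $C$. Given $\tau$, let $B_1,B_2,\dots$ be independent with law $\mu_\tau$.

*Step 1: one block carries little information.* Fix $t^0\in C$. Let $\mu^*$ be the product law that includes $j$ with probability $\pi_j$ if $j\in t^0$, and with probability $\pi_j/m$ otherwise. The contribution of coordinate $j$ to $\mathrm{KL}(\mu_t\|\mu^*)$ is

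- $0$ for $j\in t\cap t^0$;
- $pw_j$ for $j\in t^0\setminus t$;
- at most $\pi_j\ln m\le pw_j\ln m$ for $j\in t\setminus t^0$;
- at most $-\ln(1-1/m)\le2/m$ otherwise.

Since $p\,d(t,t^0)\le8b$, we obtain
$$I(\tau;B_1)\le\mathbf E\,\mathrm{KL}(\mu_\tau\|\mu^*)\le D,\qquad\text{where } D=8b(1+\ln m)+2=O(\lambda^2).$$
Put $R=\lceil50D\rceil$ and $K=\lfloor\Lambda/(20RD)\rfloor$. Since $RD=O(\lambda^4)$ and $\Lambda\ge\ell/\lambda\ge\lambda^6$, for large $\lambda$ we have $\ell/\lambda^6\le K\le\ell$ and $b+1\le\Lambda/20$.

*Step 2: conditioning makes $K$ consecutive blocks weakly dependent.* The numbers $h_i=H(B_{i+1}\mid B_1,\dots,B_i)$ are nonincreasing, because the blocks are exchangeable. They satisfy $h_i\ge H(B_1\mid\tau)\ge h_0-D$. Hence some $z\in\{0,K,\dots,(R-1)K\}$ has $h_z-h_{z+K}\le1/50$.

Put $Y=(B_1,\dots,B_z)$. Let $\bar\mu_Y$ be the common conditional law of each later block given $Y$. For $i\in N_K$, let $\sigma_i$ be the conditional law of $B_{z+i}$ given all earlier blocks. Then
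$$\mathbf E\,\mathrm{KL}(\sigma_i\|\bar\mu_Y)=h_z-h_{z+i-1}\le1/50 .$$
Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and Jensen's inequality give
$$\mathbf E\,\mathrm{TV}(\sigma_i,\bar\mu_Y)\le1/10.\tag{4}$$

*Step 3: conditioning does not reveal $\tau$.* Call $t\in C$ heavy if $\Pr(\tau=t\mid Y)>e^{-b}$. Let $\theta(Y)$ be the conditional probability that $\tau$ is heavy. There are at most $e^b$ heavy trajectories, and $I(\tau;Y)\le zD$ by conditional independence. Therefore
$$\Lambda-zD\le H(\tau\mid Y)\le\ln2+b+(1-\mathbf E\,\theta)\Lambda .$$
As $zD\le\Lambda/20$, it follows that $\mathbf E\,\theta\le1/10$. Together with (4), this gives a value $y$ of $Y$, of positive probability, such that
$$\theta(y)+\frac1K\sum_{i=1}^K\mathbf E\big[\mathrm{TV}(\sigma_i,\bar\mu_y)\mid Y=y\big]\le\frac15.\tag{5}$$

Let $\mu$ be the law of $B_{z+1}$ given that $Y=y$ and $\tau$ is not heavy. Then $\mathrm{TV}(\mu,\bar\mu_y)\le\theta(y)$. Moreover, $\mu$ is a mixture of the laws $\mu_t$ with coefficients at most $2e^{-b}$. By (3), a fixed trajectory contains a $\mu$-random block with probability at most $3e^{-b}=m^{-2}$.

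*Step 4: coupling.* Conditionally on $Y=y$, generate the pairs $(B_{z+i},X_i)$, $i\in N_K$, in turn. Given the past, use a coupling of $\sigma_i$ and $\mu$ that disagrees with probability $\mathrm{TV}(\sigma_i,\mu)$.

The $X_i$ are then independent with law $\mu$. The $B_{z+i}$ keep their joint law, so they all lie in one trajectory. By (5), the expected number of disagreements is at most $K/5$. Hence $g(K)\ge4K/5$. ∎

**Lemma 3** *For $\eta>0$ and an integer $Q\ge2$ there is $c_1\ge 7$ with the following property. If $\lambda\ge c_1$ and $\ell\ge\lambda^{c_1}$, then for the distribution of Lemma 2 some integer $M$ satisfies*
$$\frac{\ell}{2\lambda^6}\le g(M)\le\ell+2,\qquad M\le\lambda^{c_1}g(M),\qquad g(QM)\le(1+\eta)g(M).$$

**Proof.** For $M\le m^2$, Jensen's inequality and (2) give
$$e^{g(M)}\le\sum_{t\in T}\mathbf E\exp|\{i:\ X_i\subseteq t\}|\le|T|\Big(1+\frac{e-1}{m^2}\Big)^M\le e^{\ell+2}.$$
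Let $J$ be the least integer with $(1+\eta)^J>2\lambda^6$. For a suitable $c_1$ we have $Q^J\le\lambda^{c_1}/2$, and so $KQ^J\le\ell^2\le m^2$.

If $g(KQ^{i+1})>(1+\eta)g(KQ^i)$ held for all $0\le i<J$, then
$$g(KQ^J)>2\lambda^6\cdot 4K/5\ge8\ell/5>\ell+2,$$
a contradiction. Take $M=KQ^i$ for an index $i$ at which the inequality fails. The remaining bounds follow from $g(M)\ge4K/5$. ∎

**Proof of Theorem 1.** Choose $\eta\in(0,1/4)$ with
$$(1+\eta)^2\alpha<(1-\eta)(1-2\eta)\beta,\tag{6}$$
and put $Q=\lceil4/\alpha\rceil$. The assumption gives $c\lambda^c\le\ell<m\le2^\lambda$. Thus, by taking $c$ large, we make $\lambda$ and $m$ as large as needed. Take $\mu$ and $M$ from Lemma 3 and write $g=g(M)$. Put
$$k=\lfloor\alpha\nu\rfloor,\quad s=\lceil8\eta^{-2}\ln m\rceil,\quad \kappa=\Big\lfloor\frac g{sk}\Big\rfloor,\quad a=\kappa k,\quad q=\Big\lceil\frac Ma\Big\rceil,\quad r=\lceil(1-2\eta)s\rceil .$$
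For large $c$ we have $k\ge\alpha\nu/2$, $\ 100\eta^{-2}\le g\le m$, and $g/(sk)\ge\lambda^{c-6}/(2s)\ge1/\eta$. Consequently $1\le\kappa\le a\le m$ and
$$(1-\eta)\frac gs\le a\le\frac gs,\qquad M\le aq\le2M,\qquad r\le s\le q\le4s\lambda^{c_1}\le\lambda^c.\tag{7}$$

Give each pair $(v,l)$ its own $q$ independent blocks with law $\mu$. Let $\varphi_{v,l}$ say that a set contains at least $r$ of these blocks. This is a positive condition of width $q$. Its clauses are obtained by choosing $q-r+1$ of the blocks and one element from each.

*Proof of (ii).* The total number of blocks is $\nu\kappa q=(\nu/k)aq\le QM$. By (1), Lemma 3 and Chebyshev's inequality, $\omega_{QM}\le(1+\eta)^2g$ with probability at least $1-1/(\eta^2g)\ge0.99$. In that case, by (6) and (7), the number of conditions satisfied by any trajectory is at most
$$\frac{(1+\eta)^2g}{(1-2\eta)s}\le\frac{(1+\eta)^2a}{(1-\eta)(1-2\eta)}<\frac\beta\alpha\,a\le\beta\nu\kappa .$$

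*Proof of (i).* We may assume that $|V|=k$. Then $a$ conditions and $aq\ge M$ blocks are involved. Generate them in the following equivalent way. First draw $aq$ blocks and choose a trajectory $t$ containing as many of them as possible. Then deal the blocks uniformly at random into $a$ groups of size $q$.

By (1), with probability at least $0.99$ the trajectory $t$ contains at least $(1-\eta)g$ blocks. Fix such blocks. The number of blocks of one group contained in $t$ is hypergeometric, with mean at least $(1-\eta)g/a\ge(1-\eta)s$. Chernoff's bound holds for sampling without replacement (Hoeffding, 1963). Hence this number is less than $(1-\eta)^2s$ with probability at most
$$\exp\big(-\eta^2(1-\eta)s/2\big)\le m^{-2}.$$
There are at most $m$ groups, and $(1-\eta)^2\ge1-2\eta$. Thus $t$ satisfies all $a$ conditions with probability at least $0.99-1/m\ge0.95$. ∎

## 4. The problem with the Pareto principle of optimality

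Let $\mathrm{vc}(G)$ be the least size of a vertex cover of a graph $G$.

**Theorem 2** *For any $0<\alpha<\beta<1$ there is a constant $c$ with the following property. Let $T$ be balanced and let $\nu$ be an integer with $c\le\nu\le\ell/\lambda^c$. Then there are $n\le2^{\lambda^c}$ and a random mapping $G\mapsto A_G\in\{0,1,2\}^{n\times m}$ of the graphs on $N_\nu$, in which each entry depends on the presence of at most one edge. For each $G$, the following holds with probability at least $0.8$:*

*(i) if $\mathrm{vc}(G)\ge\beta\nu$, then $P^n(A_G+A')=T$ for all $A'\in\Omega(1/2)$, and no trajectory has $f(t,A_G)=0$;*

*(ii) if $\mathrm{vc}(G)\le\alpha\nu$, then $Z_P^n(A_G)$ has none of the types $S_1,S_3,S_4,S_5$, and every efficient trajectory has $f(t,A_G)=0$.*

The family $T$ is not altered: the graph is encoded entirely in the criteria.

**Proof.** Fix $t^*\in T$ and put $\gamma=(\alpha+2\beta)/3$. Apply Theorem 1, with $\gamma$ in place of $\alpha$, to $T\setminus\{t^*\}$. This is possible when $c$ is large enough. Let $q\le\lambda^{O(1)}$ be the width of the resulting conditions.

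We form a list $\mathcal F_G$. Its first set is $N_m\setminus t^*$, which is met by every trajectory except $t^*$. For each pair $\{u,v\}\subseteq N_\nu$ and each $l\in N_\kappa$ we reserve $m^{2q}$ further positions. If $uv$ is an edge, the clauses of $\varphi_{u,l}\vee\varphi_{v,l}$ are placed there. All unused positions receive the set $N_m$.

Put $A_G=A(\mathcal F_G)$. This matrix has the required size and dependence on $G$. A trajectory $t\ne t^*$ belongs to $T(\mathcal F_G)$ if and only if, for every $l$, the set $\{v:\ t\text{ satisfies }\varphi_{v,l}\}$ is a vertex cover of $G$.

Case 1: $\mathrm{vc}(G)\ge\beta\nu$. A member of $T(\mathcal F_G)$ would satisfy at least $\beta\nu\kappa$ conditions. Hence $T(\mathcal F_G)=\emptyset$ with probability at least $0.95$, and Property 2(b) applies.

Case 2: $\mathrm{vc}(G)\le\alpha\nu$. Extend a cover of size $\lfloor\alpha\nu\rfloor$ to two sets $V_1,V_2$ of size $\lfloor\gamma\nu\rfloor$ that overlap as little as possible. Since $2\gamma-\alpha>\beta$ and $\nu\ge c$,
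$$|V_1\cup V_2|=\min\{\nu,\ 2\lfloor\gamma\nu\rfloor-\lfloor\alpha\nu\rfloor\}\ge\beta\nu .$$
With probability at least $0.85$, Theorem 1(i) supplies a trajectory for each of $V_1$ and $V_2$, and the event in Theorem 1(ii) holds. The latter forces the two trajectories to be distinct. Both belong to $T(\mathcal F_G)$, whereas $t^*$ does not. Property 2(c) applies. ∎

**Theorem 3** *Assume Hypothesis 1. For every balanced class $\mathcal T$ the following statements are equivalent:*

*(i) $|T|$ is quasi-polynomial in $m$ on $\mathcal T$;*

*(ii) verification of $S_3$-stability of $Z_P^n(A)$ is tractable on $\mathcal T$;*

*(iii) verification of $S_5$-stability of $Z_P^n(A)$ is tractable on $\mathcal T$;*

*(iv) finding a member of $P^n(A)$ is tractable on $\mathcal T$;*

*(v) finding a member of $L^n(A)$ is tractable on $\mathcal T$.*

*If they fail, then verification of $S_1$-stability and of $S_4$-stability of $Z_P^n(A)$ is not tractable on $\mathcal T$ either.*

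In other words, tasks (ii)–(v) are tractable only on those balanced classes where inspecting all trajectories already is.

**Proof.** Sufficiency of (i). A circuit can contain the list $T$, compute all vectors $f(t,A)$ and sets $N_i(t,A)$, and compare them. By Property 1(b) this performs all four tasks, in size polynomial in $n$, $m$ and $|T|$.

Necessity of (i). Suppose that (i) fails and that one of the six tasks in the theorem is tractable. On $\mathcal T$, the number $\lambda$ is bounded by a polynomial in $\log m$. Hence, for every $h$, the class contains families with arbitrarily large $m$ and with $\ell\ge\lambda^h$.

We use the PCP theorem (Arora et al., 1998) in the following standard form. There are constants $0<\alpha<\beta<1$ and $c_2$, and a polynomial-time mapping of 3-CNF formulas of length $x$ to graphs with $\nu\le x^{c_2}$ vertices. Satisfiable formulas give $\mathrm{vc}(G)\le\alpha\nu$, and unsatisfiable formulas give $\mathrm{vc}(G)\ge\beta\nu$. Take the constant $c$ of Theorem 2 for these $\alpha$ and $\beta$.

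Let $\ell\ge\lambda^h$ and $c\le\nu\le\lambda^{h-c}$. Apply the assumed circuit to $A_G$. For tasks (iv) and (v), also test whether the returned trajectory has the zero vector. By Theorem 2 this distinguishes the two kinds of graphs with probability at least $0.8$.

The majority of $O(\nu^2)$ independent repetitions errs with probability less than $2^{-\nu^2}$. Hence one choice of the random mappings works for all graphs of the two kinds (the argument of Adleman, 1978). Since $\nu\le m\le2^\lambda$, the resulting deterministic circuit has size at most $2^{\lambda^{c_3}}$, where $c_3$ does not depend on $h$. Graphs with fewer than $c$ vertices are treated by enumeration.

Thus satisfiability of formulas of length $x=\lfloor\lambda^{(h-c)/c_2}\rfloor$ has circuits of size $x^{O(1)}2^{\lambda^{c_3}}$. Choose $h$ so that $\varepsilon(h-c)/c_2>c_3$, where $\varepsilon$ is the constant of Hypothesis 1. The size is then less than $2^{x^\varepsilon}$ for infinitely many $x$, a contradiction. ∎

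For the classical families the complexity of $S_3$-stability can be determined exactly.

**Theorem 4** *Verification of $S_3$-stability of $Z_P^n(A)$, with $n$ part of the input, is $\Pi_2^p$-complete for each of the following classes: all subsets of a given size, spanning trees of complete graphs, perfect matchings of complete bipartite graphs, and Hamiltonian cycles of complete graphs.*

In these classes an efficient trajectory can be found in polynomial time with an NP oracle, by minimizing the criteria in turn. Hence verification does not reduce to this task in polynomial time unless the polynomial hierarchy collapses.

**Proof.** By Property 1(b), $S_3$-stability means that for all $t,t'$ with equal vectors and with $N_i(t,A)\ne N_i(t',A)$ for some $i$, there is a trajectory dominating $t$. This is a $\Pi_2^p$ statement.

For every $k$, each class contains a family on $O(k^2)$ elements with a set $F_0$ and $k$ disjoint pairs of elements having the following property. A trajectory that contains $F_0$ and meets every pair contains exactly one element of each pair, and all $2^k$ choices occur. The constructions are:

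- for subsets, the $k$-subsets of $N_{2k}$, with $F_0=\emptyset$;
- for trees, $k$ triangles of $K_{2k+1}$ with only one common vertex, one edge of each being in $F_0$ and the other two forming a pair;
- for matchings, $k$ disjoint two-edge paths in $K_{2k,2k}$, with $F_0=\emptyset$;
- for cycles, $k$ disjoint three-edge stars in $K_{4k}$, one edge of each being in $F_0$ and the other two forming a pair.

We regard the elements of a pair as the two literals of a Boolean variable.

Deciding whether $\forall x\,\exists y\ \psi(x,y)$, with $\psi$ in CNF, is $\Pi_2^p$-complete (Wrathall, 1976). Introduce new variables $y'_j$, $z$ and $u$. Let $\Phi$ be a CNF of polynomial size expressing the two implications
$$z=0\ \Rightarrow\ y=y'=0,\qquad\qquad z=1\ \Rightarrow\ \big(u=0,\ \ y'=\neg y,\ \ \psi(x,y)\big).$$
Let $\mathcal F$ consist of the singletons of $F_0$, the pairs and the clauses of $\Phi$. For each of the literals $x_i,\neg x_i,y_j,y'_j,z$, append to $A^0(\mathcal F)$ a row with 0 at that literal, 1 at its negation and 2 elsewhere.

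By Property 2(a), a trajectory outside $T(\mathcal F)$ neither dominates another trajectory nor shares its vector. A trajectory in $T(\mathcal F)$ represents a satisfying assignment of $\Phi$. Its vector and its sets $N_i$ depend only on this assignment, and the sets $N_i$ in the rows of the pairs determine the assignment.

Two different satisfying assignments have the same vector exactly when they have $z=0$, the same $x$, and different $u$. The corresponding trajectories are dominated exactly when $\psi(x,y)$ holds for some $y$. Hence the problem is $S_3$-stable if and only if $\forall x\,\exists y\ \psi(x,y)$. ∎

## 5. The problem with lexicographic principle of optimality

The dichotomy does not extend to lexicographic stability. Put
$$U_i=\bigcup_{t\in L_i^n(A)}N_i(t,A),\qquad U=U_1\cup\dots\cup U_n .$$

**Theorem 5** *Let $T$ be the family of bases of a matroid. Then:*

*(i) $Z_L^n(A)$ is $S_5$-stable if and only if $U$ is independent;*

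*(ii) it is $S_3$-stable (equivalently, $S_4$-stable) if and only if $U$ is independent and each $j\in U$ lies in every basis or satisfies $U_i=\{j\}$ for some $i$.*

*Both conditions can be checked in polynomial time with $O(nm^2)$ independence tests.*

The algorithm need not solve an unstable problem, because it stops as soon as the sets $U_i$ found so far have a dependent union.

**Proof.** Let $E_i$ be the union of the members of $L_{i-1}^n(A)$. Then $U_i$ is the set of minimizers of $a_{ij}$ over $j\in E_i$. By induction, $L_i^n(A)$ consists of the bases meeting $U_1,\dots,U_i$.

By Property 1(c), $S_5$-stability means that some member of $L^n(A)$ contains $U$. Every basis containing $U$ belongs to $L^n(A)$, which proves (i).

Similarly, $S_3$-stability means that every member of $L^n(A)$ contains $U$. The condition in (ii) clearly implies this. Conversely, let $U$ be independent and let $j\in U$ satisfy neither alternative. Deleting $j$ does not lower the rank of the matroid, so $U\setminus\{j\}$ extends to a basis avoiding $j$. This basis meets every $U_i$, and $S_3$-stability fails.

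It remains to compute the sets $U_i$ in turn. Put $V=U_1\cup\dots\cup U_{i-1}$. If $V$ is dependent, both conditions fail and we stop. Otherwise call $l\in V$ removable if none of $U_1,\dots,U_{i-1}$ equals $\{l\}$. We claim that $j\in E_i$ if and only if $V\cup\{j\}$ is independent, or $(V\setminus\{l\})\cup\{j\}$ is independent for a removable $l$.

Either independent set extends to a basis that contains $j$ and meets $U_1,\dots,U_{i-1}$. If there is no such set, then $V\cup\{j\}$ contains a unique circuit, and none of its elements other than $j$ is removable. These elements lie in every member of $L_{i-1}^n(A)$, so $j$ lies in none. Thus $E_i$, and hence $U_i$, is found with $O(m^2)$ tests. ∎

## 6. Corollaries

The $S_k$-stability radius is the supremum of the values $\varepsilon$ admissible in the definition of $S_k$-stability, and is 0 if there are none. Theorem 2 and the proof of Theorem 3 give the first corollary.

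**Corollary 1** *Assume Hypothesis 1, and let $k\in\{1,3,4,5\}$. On a balanced class where $|T|$ is not quasi-polynomial, it is not tractable to distinguish whether the $S_k$-stability radius of $Z_P^n(A)$ is $0$ or at least $1/2$.*

For exponentially large families a weaker assumption suffices.

**Corollary 2** *Let $\delta>0$, and let a balanced class contain, for every large $m$, a family on $N_m$ with $|T|\ge2^{m^\delta}$. If any of the six tasks of Theorem 3 is tractable on this class, then every problem in NP has circuits of quasi-polynomial size.*

Indeed, in the proof of Theorem 3, formulas of every large length $x$ can then be treated with $m=x^{O(1)}$.

The next statement follows from Theorems 3 and 5.

**Corollary 3** *Assume Hypothesis 1. Consider a class of matroids with a polynomial-time independence test whose number of bases is not quasi-polynomial. Then $S_3$-, $S_4$- and $S_5$-stability of $Z_L^n(A)$ can be verified in polynomial time, although finding a member of $L^n(A)$ is not tractable.*

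## 7. Examples

The first example shows that having few trajectories does not make $S_1$- or $S_4$-stability easy to verify.

**Example 1** Let $V=N_\nu$, $\nu\ge3$. For every pair $e\subset V$ introduce a set $Z_e$ of two new elements. Let $T$ consist of $t^0=V$ and the sets $t^e=(V\setminus e)\cup Z_e$. All trajectories have size $\nu$, and $|T|\le m=\nu^2$.

Given a graph $G$ on $V$ with at least one edge and a number $k\in N_\nu$, take the following rows:

- (a) for each pair $e$, a row with 0 on $Z_e$, 1 on the other new elements and 2 on $V$;
- (b) for each non-edge $e$, a row with 0 on the new elements outside $Z_e$, 1 on $e$ and 2 elsewhere;
- (c) $k$ rows with 0 on $V$ and 1 elsewhere.

By (a), every $t^e$ stays efficient under small perturbations. By (b), $t^e$ cannot dominate $t^0$ if $e$ is a non-edge. If $e$ is an edge, then $t^e$ dominates $t^0$ and is strictly better in all rows (a) and (b).

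Hence a small perturbation makes $t^0$ efficient exactly when, for each edge $e$, some row (c) has all its minimizers in $e$. Such a perturbation exists if and only if $\mathrm{vc}(G)\le k$. Therefore $S_1$- and $S_4$-stability of $Z_P^n(A)$ are both equivalent to $\mathrm{vc}(G)>k$, and are coNP-hard on this class.

The second example shows that Theorem 1 fails for arbitrary antichains, with $\lambda=\lceil\log_2m\rceil$, whatever $\alpha$, $\beta$ and $c$ are.

**Example 2** Let $m$ be large, and let $X$ omit each element of $N_m$ independently with probability $m^{-1/2}$. Let $T_1$ consist of $\lceil2^{m^{0.1}}\rceil$ independent copies of $X$. Let $T_2$ consist of $\lceil2^{m^{0.3}}\rceil$ independent sets, each the intersection of $\lceil\sqrt m\rceil$ further independent copies. One given set is contained in another with probability at most $e^{-\sqrt m/3}$. Hence $T=T_1\cup T_2$ is an antichain with probability tending to 1.

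Put $\delta=(1-\beta)/4$ and $\Gamma=\lceil m^{\lambda^c}\rceil$. There are at most $2^\Gamma$ positive conditions of width $\lambda^c$. Call a condition restrictive if it fails on at least a fraction $2\delta$ of $T_1$. By Hoeffding's inequality and a union bound, with probability tending to 1 every restrictive condition fails on $X$ with probability at least $\delta$.

A condition with the latter property holds on a member of $T_2$ with probability at most $(1-\delta)^{\sqrt m}$. It holds on at least $\Gamma$ members with probability at most $\big(|T_2|(1-\delta)^{\sqrt m}\big)^\Gamma\le4^{-\Gamma}$. We may therefore fix an antichain $T$ in which every restrictive condition holds on fewer than $\Gamma$ members of $T_2$.

Suppose that the conclusion of Theorem 1 held for $\nu=\lfloor m^{0.2}\rfloor$, and put $k=\lfloor\alpha\nu\rfloor$. Then some outcome would satisfy (ii) and provide a trajectory as in (i) for at least half of the $k$-subsets $V$.

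By (ii) and averaging over $T_1$, at least $2\delta\nu$ indices $v$ have a restrictive condition $\varphi_{v,l}$. The sets $V$ containing such an index can only use trajectories from a collection of size at most $|T_1|+\nu\Gamma$. Again by (ii), one trajectory serves at most a fraction $\beta^k$ of all sets $V$. The fraction served is thus at most
$$(1-2\delta)^k+(|T_1|+\nu\Gamma)\beta^k,$$
which tends to 0. This is a contradiction.

## 8. Conclusions

Under Hypothesis 1, and with an unrestricted number of criteria, the number of trajectories alone decides whether $S_3$- and $S_5$-stability of the Pareto set are tractable on a balanced class. It also decides whether an optimal trajectory can be found tractably. For $S_1$- and $S_4$-stability the same bound is necessary but not sufficient. Tractable cases with many balanced trajectories must therefore restrict the criteria or the perturbations, or change the optimality principle, as in Theorem 5.

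We have not settled whether the dichotomy holds with polynomial bounds in place of quasi-polynomial ones, or what replaces it for families that are not balanced. A full classification for $S_1$- and $S_4$-stability of the Pareto set, and for the lexicographic stability types, also remains open.
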